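\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eSch}{\eta\mathrm{Sch}}
\newcommand{\Sch}{\mathrm{Sch}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\begin{document}

\title[Large gaps for 1d random Schr\"odinger operators]{Exact large gap asymptotics for the bulk limits of 1d random Schr\"odinger operators with mixed vanishing-decaying potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The point processes $\eSch$, $0<\eta\le\frac12$, are the bulk eigenvalue limits of the discrete random Schr\"odinger operator with potential $\sigma\omega_\ell\, n^{-\eta}(n+1-\ell)^{\eta-1/2}$. For fixed $\eta$ and fixed noise strength $\tau$, we determine up to a factor $1+o(1)$ the probability that an interval of length $\lambda\to\infty$ contains no point. Its logarithm is
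$$
-\frac{\lambda^2}{8(1-\eta)\tau}+\Big(\frac1\tau-\frac14\Big)\lambda+\frac{I_\eta}{\tau}\Big(\frac\lambda2\Big)^{2\eta}-\frac{3(1+2\eta)}4\log\lambda+O(1),
$$
where $I_\eta>0$ is given by a nonlinear ODE. For $\eta<\frac12$ the fractional power rules out an expansion of the form known for $\Sine_\beta$. The bounded term does not converge: it oscillates as the logarithm of a theta function. For $\eta=\frac12$, which is the $\Sch_\tau$ process, all constants are explicit. This completes a comparison with $\Sine_\beta$ asked for by Kritchevski, Valk\'o and Vir\'ag.
\end{abstract}

\maketitle

\section{Introduction}

Han \cite{Han} introduced the \textbf{mixed vanishing-decaying model}
\begin{equation}\label{model}
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+\frac{\sigma\omega_\ell}{n^{\eta}(n+1-\ell)^{\frac12-\eta}}\,\psi_\ell,\qquad \psi_0=\psi_{n+1}=0,
\end{equation}
where $\sigma>0$ and the $\omega_\ell$ are independent, centered, of unit variance and with bounded third absolute moments. The endpoints $\eta=\frac12$ and $\eta=0$ are the vanishing and the decaying model of Kritchevski, Valk\'o and Vir\'ag \cite{KVV}. Their bulk limits are the $\Sch_\tau$ process and the $\Sine_\beta$ process of random matrix theory \cite{VV09}.

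Let $\eta\in(0,\frac12]$ and $0<|E|<2$, and put
$$
\rho=(1-E^2/4)^{-1/2},\qquad \tau=(\sigma\rho)^2,\qquad a=1-2\eta\in[0,1).
$$
By \cite[Corollary 1.4]{Han}, the spectrum of $\rho n(H_n-E)$ converges in law, after a bounded deterministic shift, to
$$
\eSch=\{\lambda\in\mathbb R:\theta^\lambda(1)\in2\pi\mathbb Z\},
$$
where
\begin{equation}\label{phase}
d\theta^\lambda=\lambda\,dt+s(t)\big(d\mathcal B+\operatorname{Im}[e^{-i\theta^\lambda}d\mathcal W]\big),\qquad\theta^\lambda(0)=0,\qquad s(t)^2=\tau(1-t)^{-a}.
\end{equation}
Here $\mathcal B$, $\sqrt2\operatorname{Re}\mathcal W$ and $\sqrt2\operatorname{Im}\mathcal W$ are independent standard Brownian motions. Shifting $\eSch$ by an independent uniform variable in $[0,2\pi]$ gives the stationary process $\eSch^*$. We write $\eSch[\mu,\mu']$ for the number of points in $[\mu,\mu']$.

This paper concerns the probability of a large gap. For $\Sine_\beta$, Valk\'o and Vir\'ag \cite{VV10} proved a corrected form of a prediction of Dyson:
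\begin{equation}\label{sinegap}
\mathbb P(\Sine_\beta[0,\lambda]=0)=(\kappa_\beta+o(1))\,\lambda^{\frac\beta8-\frac34+\frac1{2\beta}}\exp\Big(-\frac{\beta\lambda^2}{64}+\Big(\frac\beta8-\frac14\Big)\lambda\Big).
\end{equation}
The constant $\kappa_\beta$ was recently evaluated by Liu and Zhang \cite{LZ} and by Xu \cite{Xu}, starting from the joint eigenvalue density of the circular $\beta$-ensemble.

Less is known for $\eta>0$, where no such density is at hand. For $\Sch_\tau$, the leading term $-\lambda^2/(4\tau)$ of the logarithm was found in \cite[Theorem 12]{KVV}. After its proof, the authors ask how the finer asymptotics compare with \eqref{sinegap}. Jacquot \cite{Jac} obtained the next term $(\frac2\tau-\frac14)\lambda$, with an error $o(\lambda)$. Holcomb and Valk\'o \cite{HV} proved a large deviation principle at speed $\lambda^2$ for the counting function. For $0<\eta<\frac12$, the only result we know of is \cite[Proposition 1.10]{Han}:
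\begin{equation}\label{hangap}
\mathbb P(\eSch[0,\lambda]=0)=\exp\Big(-c_\eta\frac{\lambda^2}{4\tau}(1+o(1))\Big)\quad\text{for some }c_\eta>0.
\end{equation}

The two endpoint cases suggest that \eqref{hangap} could be sharpened to a formula of the shape \eqref{sinegap}. We show that this is false, and we find the correct formula up to a factor $1+o(1)$.

\subsection{The boundary layer equation}

The new term comes from the end of the sample where the potential is largest. It is governed by the problem
\begin{equation}\label{ode}
y''+\frac ax\,y'=\Big(\sinh y-\frac ax\Big)\cosh y\quad\text{on }(0,\infty),\qquad y>0,\quad y(0+)=\infty,\quad y(\infty)=0.
\end{equation}

\begin{proposition}\label{propode}
Let $\eta\in(0,\frac12]$ and $a=1-2\eta$. Then \eqref{ode} has a unique solution $y_*$. The function $h=y_*'+\cosh y_*$ is positive and nondecreasing, with $h(0+)=0$ and $h(\infty)=1$. The linearized equation
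\begin{equation}\label{jacobi}
j''+\frac ax\,j'=\Big(\cosh 2y_*-\frac ax\sinh y_*\Big)j
\end{equation}
has a unique solution with $j(x)\sim x^{2-a}$ as $x\to0$. The three numbers
$$
I_\eta=\int_0^\infty x^a(1-h^2)\,dx,\qquad P_\eta=\lim_{x\to0}x^{a-1}h(x),\qquad J_\eta=\lim_{x\to\infty}x^{a/2}e^{-x}j(x)
$$
exist and belong to $(0,\infty)$.
\end{proposition}

\subsection{The large gap probability}

For $S>0$ define the theta function
$$
\Theta_S(x)=\sum_{p\in\mathbb Z}(-1)^pe^{-p^2S/2}\cos(px).
$$
It is $2\pi$ times the density of $\mathcal N(\pi,S)$ modulo $2\pi$, so it is positive, nonconstant and has mean one. Our main result is the following.

\begin{theorem}\label{main}
Fix $\eta\in(0,\frac12]$ and $\tau>0$. As $\lambda\to\infty$, uniformly in $\mu\in\mathbb R$,
\begin{equation}\label{mainformula}
\begin{aligned}
\mathbb P(\eSch[\mu,\mu+\lambda]=0)={}&(\kappa_{\eta,\tau}+o(1))\;\Theta_{\tau/(2\eta)}\Big(\mu+\frac\lambda2\Big)\Big(\frac\lambda2\Big)^{-\frac34(1+2\eta)}\\
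&\times\exp\Big(-\frac{\lambda^2}{8(1-\eta)\tau}+\Big(\frac1\tau-\frac14\Big)\lambda+\frac{I_\eta}\tau\Big(\frac\lambda2\Big)^{2\eta}\Big),
\end{aligned}
\end{equation}
where, with $a=1-2\eta$,
$$
\kappa_{\eta,\tau}=\Big(\frac\tau\pi\Big)^{3/2}\frac{\sqrt{1+\eta}}{P_\eta\sqrt{J_\eta}}\;2^{-4a/\tau}\exp\Big(\frac\tau{32\eta}-\frac{a^2}{2\eta\tau}\Big).
$$
The same formula holds for $\eSch^*$ with the factor $\Theta$ removed.
\end{theorem}

In particular $c_\eta=\frac1{2(1-\eta)}$ in \eqref{hangap}. Since $I_\eta>0$, we obtain a lower bound that limits any improvement of \eqref{hangap}.

\begin{corollary}\label{corlower}
Fix $\eta\in(0,\frac12)$ and $\tau>0$. The inequality
$$
\mathbb P(\eSch[0,\lambda]=0)\ge\exp\Big(-\frac{\lambda^2}{8(1-\eta)\tau}+\Big(\frac1\tau-\frac14\Big)\lambda+c\lambda^{2\eta}\Big)
$$
holds for all large $\lambda$ if $c<4^{-\eta}I_\eta/\tau$, and fails for all large $\lambda$ otherwise. Hence the logarithm of the gap probability is not of the form $c_2\lambda^2+c_1\lambda+O(\log\lambda)$ for any constants $c_1,c_2$.
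\end{corollary}

For $\eta=\frac12$ one checks directly that $\sinh y_*=1/\sinh x$, $h=\tanh(x/2)$ and $j=\frac32(\cosh x-x/\sinh x)$. Thus $I_{1/2}=2$, $P_{1/2}=\frac12$ and $J_{1/2}=\frac34$, and Theorem \ref{main} answers the question in \cite{KVV} as follows.

\begin{corollary}\label{corsch}
For fixed $\tau>0$, as $\lambda\to\infty$,
$$
\mathbb P(\Sch_\tau[0,\lambda]=0)=(1+o(1))\,\Theta_\tau\Big(\frac\lambda2\Big)\Big(\frac{4\tau}{\pi\lambda}\Big)^{3/2}\exp\Big(-\frac{\lambda^2}{4\tau}+\Big(\frac2\tau-\frac14\Big)\lambda+\frac\tau{16}\Big).
$$
\end{corollary}

In contrast with \eqref{sinegap}, the power of $\lambda$ does not depend on the noise strength, and the prefactor oscillates with period $4\pi$.

\begin{remark}
The term $\lambda^{2\eta}$ connects the two endpoint cases. At $\eta=\frac12$ it is linear, and it raises $\frac1\tau-\frac14$ to Jacquot's coefficient $\frac2\tau-\frac14$. At $\eta=0$, with $\mathcal W$ normalized as above, the time change $u=-\frac\tau2\log(1-t)$ turns $\theta^\lambda-\theta^0$ into the diffusion of \cite{VV10} with $\beta=8/\tau$. The quadratic and linear terms of \eqref{mainformula} then coincide with those of \eqref{sinegap}, and the power of $\lambda$ in \eqref{sinegap} is $\frac1\tau-\frac34+\frac\tau{16}$. Formally, its three summands correspond to the term $\lambda^{2\eta}$, to the power prefactor, and to the factor $e^{\tau/(32\eta)}$. We do not claim uniformity as $\eta\to0$.
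\end{remark}

\subsection{Method of proof}

We apply Girsanov's theorem with a diffusion that approximates the relative phase conditioned on the gap. This strategy is taken from \cite{VV10}; see also \cite{CRR,Jac}. The function $F_0+F_1$ in Section \ref{sec4} is adapted from the drift constructed in \cite{VV10}.

That construction uses the fact that the speed of the carousel has a bounded logarithmic derivative. For $\eta<\frac12$ this derivative has a pole, and the resulting errors are not integrable. We therefore center the approximation at $y_*$ and add a truncated quadratic correction built from $j$, which plays its usual role in the Gelfand--Yaglom formula \cite{GY}. The main step is to show that the remaining error has an integrable upper bound on the whole state space, uniformly in $\lambda$. This rests on a differential inequality for $y_*$, Lemma \ref{lemD}. The upper and the lower bound in Theorem \ref{main} then follow from a single change of measure.

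\subsection{Plan of the paper}

Section \ref{sec2} expresses the gap probability through a scalar diffusion. Section \ref{sec3} proves Proposition \ref{propode} and the differential inequality. Section \ref{sec4} constructs an approximate density for the diffusion, and Section \ref{sec5} proves Theorem \ref{main}. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $\eta$ and $\tau$ unless we say otherwise.

\section{Reduction to the relative phase}\label{sec2}

We first move the singularity of the profile to $t=0$. For $H_n$ this is a relabeling of the sites.

\begin{lemma}\label{lemreflect}
The gap probabilities of $\eSch$ do not change if $s(t)$ is replaced by $s(1-t)$ in \eqref{phase}.
\end{lemma}

\begin{proof}
Let $X^\lambda(0)$ be the identity matrix $I$, and let
$$
dX^\lambda=dA^\lambda X^\lambda,\qquad dA^\lambda=\frac12\begin{pmatrix}i\lambda\,dt+is\,d\mathcal B&s\,d\mathcal W\\ s\,d\overline{\mathcal W}&-i\lambda\,dt-is\,d\mathcal B\end{pmatrix}.
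$$
For real $\lambda$ we have $X^\lambda(1,1)^T=(q,\bar q)^T$, and It\^o's formula gives $\theta^\lambda=2\arg q$, as in \cite[Proposition 4.1]{Han}. So $\eSch$ is the zero set of the continuous function $f(\lambda)=(1,-1)X^\lambda(1)(1,1)^T$.

The matrix $X^\lambda(1)$ is the limit in probability of $(I+\Delta_N)\cdots(I+\Delta_1)$, where the $\Delta_i$ are the increments of $A^\lambda$ on a uniform grid. Put $\Sigma=\operatorname{diag}(1,-1)$. The map $X\mapsto\Sigma X^T\Sigma$ leaves $f$ unchanged. It reverses the order of the factors and replaces $\mathcal W$ by $-\overline{\mathcal W}$, which has the same law. Hence $f$ has the same finite-dimensional distributions for the two profiles.
\end{proof}

From now on $s(t)^2=\tau t^{-a}$. Set
\begin{equation}\label{scales}
L=\frac\lambda2,\qquad V=\frac\tau{4\eta},\qquad u=\frac12\int_0^ts^2=Vt^{1-a},\qquad x=Lt.
\end{equation}
We regard $x\in[0,L]$ as a function of $u\in[0,V]$. Dots denote derivatives in $u$. The speed $g=\dot x$ satisfies
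\begin{equation}\label{speed}
g=\frac{x}{(1-a)u}=\frac2\tau L^{1-a}x^a,\qquad \dot g=\frac ax\,g^2.
\end{equation}
Let $\varphi$ solve
\begin{equation}\label{phisde}
d\varphi=g\,du+\sin\varphi\,dB_u,\qquad\varphi_0=0,
\end{equation}
with $B$ a standard Brownian motion. By comparison with the driftless equation, $\varphi\ge0$, and $\varphi$ stays in $[\pi,\infty)$ after it reaches $\pi$.

\begin{lemma}\label{lemgap}
Put $w(\varphi)=(1-\varphi/\pi)_+$ and
$$
\Xi(\varphi,S)=\frac12\int_{-1}^1\Theta_{2V+S}\big(\mu+L+(\pi-\varphi)v\big)\,dv.
$$
Then
$$
\mathbb P(\eSch[\mu,\mu+\lambda]=0)=\mathbb E\Big[w(\varphi_V)\,\Xi\Big(\varphi_V,\int_0^V\cos^2\varphi_u\,du\Big)\Big].
$$
\end{lemma}

\begin{proof}
Write $\theta^{\mu+\lambda}=\bar\theta+\varphi$ and $\theta^\mu=\bar\theta-\varphi$. Define $B_1,B_2$ by $\sqrt2e^{-i\bar\theta}d\mathcal W=-dB_1+i\,dB_2$. Then $\mathcal B,B_1,B_2$ are independent standard Brownian motions, and
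$$
d\varphi=L\,dt+\frac s{\sqrt2}\sin\varphi\,dB_1,\qquad d\bar\theta=(\mu+L)\,dt+s\,d\mathcal B+\frac s{\sqrt2}\cos\varphi\,dB_2.
$$
In the time $u$, the first equation is \eqref{phisde}. Given $B_1$, the final value of $\bar\theta$ is normal with mean $\mu+L$ and variance $2V+\int_0^V\cos^2\varphi_u\,du$.

The final phase is continuous and nondecreasing in the spectral parameter. So the gap occurs exactly when the final interval $[\bar\theta-\varphi,\bar\theta+\varphi]$ misses $2\pi\mathbb Z$, that is, when $\operatorname{dist}(\bar\theta,\pi+2\pi\mathbb Z)<\pi-\varphi$. The conditional probability of this event given $B_1$ is $w\,\Xi$.
\end{proof}

\section{Analysis of the boundary layer equation}\label{sec3}

In this section we prove Proposition \ref{propode}, together with the estimates
\begin{gather}
\sinh y_*\ge\frac ax,\qquad\cosh y_*\ge\frac1x,\qquad-\sinh y_*\le y_*'\le0,\label{odebounds}\\
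\sinh y_*=\frac1x+O(x^{-a}),\qquad \frac{j'}{j}\sim\frac{2-a}x\qquad(x\to0),\label{odezero}\\
y_*=\frac ax+O(x^{-3}),\qquad y_*'=-\frac a{x^2}+O(x^{-3})\qquad(x\to\infty).\label{odeinfty}
\end{gather}

\begin{proof}[Proof of Proposition \ref{propode}]
\emph{Existence.} For $a=0$ take $\sinh y=1/\sinh x$. For $a>0$, write $\mathcal Ly=y''+ay'/x$ and $y_c=\operatorname{arsinh}(c/x)$. Then
$$
\mathcal Ly_c=\frac{c\,[(2-a)x^2+(1-a)c^2]}{x^2(x^2+c^2)^{3/2}},\qquad\Big(\sinh y_c-\frac ax\Big)\cosh y_c=\frac{(c-a)(x^2+c^2)^{1/2}}{x^2}.
$$
So $y_a$ is a subsolution and $y_2>y_a$ is a supersolution. There is a solution between them on each interval $[1/N,N]$, and a subsequential limit solves \eqref{ode}.

\emph{Behavior at zero.} Let $y$ be any solution of \eqref{ode} and put $h=y'+\cosh y$. The equation becomes
\begin{equation}\label{heq}
(x^ah)'=x^ah\sinh y.
\end{equation}
Thus either $h>0$ everywhere or $h\le0$ everywhere. The second case would give $y'\le-1$, which is impossible. So $x^ah$ is positive and increasing, and $h=O(x^{-a})$ near zero.

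The angle $\phi=2\arctan e^{-y}$ satisfies $\sin\phi=\sech y$, $\cot\phi=\sinh y$, $\phi(0+)=0$ and $\phi'=1-h\sin\phi$. Hence $\phi\le x$, and $\phi=x+O(x^{2-a})$ near zero. This gives $\cosh y\ge1/x$ and the first part of \eqref{odezero}. Integrating \eqref{heq} then gives $x^ah\sim P_\eta x$ with $P_\eta\in(0,\infty)$.

\emph{Uniqueness.} If $a>0$, the difference $y-y_a$ tends to $\log(1/a)>0$ at zero and to $0$ at infinity. At a negative minimum we would have $\mathcal Ly\ge\mathcal Ly_a>0$, while the right side of \eqref{ode} is negative there. So $\sinh y\ge a/x$, which is trivial if $a=0$. By \eqref{heq}, $h$ is nondecreasing.

In the region $\sinh y\ge a/x$, the $y$-derivative of the right side of \eqref{ode} is
\begin{equation}\label{coefpos}
\cosh2y-\frac ax\sinh y\ge1.
\end{equation}
The difference of two solutions tends to zero at both ends, and by \eqref{coefpos} it has no positive maximum. So the solution is unique.

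\emph{Behavior at infinity.} We have $(x^ay')'\ge0$. If $y'$ were positive somewhere, then $y$ would tend to infinity, because $a<1$. So $y'\le0$, and
$$
(y'^2-\sinh^2y)'=-2ay'h/x\ge0.
$$
Since $y'^2-\sinh^2y\to0$ along some sequence $x\to\infty$, this function is nonpositive. This completes \eqref{odebounds}.

Let $\bar y=a/x+Mx^{-3}$, with $M\ge4$ so large that $\bar y(5)\ge y(5)$. At a positive maximum of $y-\bar y$ in $(5,\infty)$ we would have
$$
Mx^{-3}<y-\frac ax\le\mathcal Ly\le\mathcal L\bar y\le2x^{-3}+12Mx^{-5}\le Mx^{-3},
$$
a contradiction. Hence $y=a/x+O(x^{-3})$, and so $y''=O(x^{-3}+|y'|/x)$. Apply Taylor's formula to $y-a/x$ on $[x,x+1]$. Starting from $y'=O(1/x)$, one application gives $y'=O(x^{-2})$, and a second gives \eqref{odeinfty}. Therefore
\begin{equation}\label{hinfty}
1-h^2=a(2-a)x^{-2}+O(x^{-3}).
\end{equation}
Thus $I_\eta$ is finite. It is positive because $h$ rises monotonically from $0$ to $1$.

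\emph{The linearized equation.} We use Levinson's theorem \cite[Chapter 3, Theorem 8.1]{CL} in the following form. Suppose a second order linear equation on a half-line is an integrable perturbation of a constant coefficient equation with distinct real characteristic roots. Then it has a basis of solutions that, together with their derivatives, are asymptotic to the corresponding exponentials.

Near zero, the coefficient on the right of \eqref{jacobi} is $(2-a+O(x^{1-a}))/x^2$. In the variable $\log x$ the roots are $2-a$ and $-1$. This gives the existence and uniqueness of $j$ and the second part of \eqref{odezero}. By \eqref{coefpos}, $j$ is positive and increasing. Near infinity, $f=x^{a/2}j$ solves $f''=(1+O(x^{-2}))f$ and does not decay. So $e^{-x}f$ has a finite positive limit.
\end{proof}

Now define the functions of $x$
$$
r_*=\frac1{1+e^{y_*}}\in\Big(0,\frac12\Big),\qquad K=\frac{\sinh y_*-y_*'}{1-r_*},\qquad D=\frac1{r_*}\Big(\frac K2-\frac ax\Big)-K^2r_*^2.
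$$
Note that
$$
\sinh y_*=\frac{1-2r_*}{2r_*(1-r_*)},\qquad\cosh y_*=\frac{1-2r_*+2r_*^2}{2r_*(1-r_*)}.
$$
In these variables \eqref{ode} reads
\begin{equation}\label{system}
r_*'=Kr_*(1-r_*)^2-\Big(\frac12-r_*\Big),\qquad K'+\frac axK=K^2r_*(1-2r_*)-D.
\end{equation}
The definition of $h$ and \eqref{odebounds} give
\begin{equation}\label{Kbounds}
\frac1{r_*}-K=\frac h{1-r_*},\qquad0<K\le\frac{2\sinh y_*}{1-r_*}=\frac{1-2r_*}{r_*(1-r_*)^2}.
\end{equation}
As $x\to0$ we obtain
\begin{equation}\label{Kzero}
r_*\sim x/2,\qquad K\sim2/x,\qquad D\sim2(1-a)x^{-2}.
\end{equation}
As $x\to\infty$, \eqref{odeinfty} and the explicit solution for $a=0$ give
\begin{equation}\label{Kinfty}
\begin{aligned}
&K=\frac{2a}x+\frac{a(2-a)}{x^2}+O(x^{-3}),\quad D\sim\frac{2a(1-a)}{x^2}&&\text{if }a>0,\\
&K\sim D\sim8e^{-x}&&\text{if }a=0.
\end{aligned}
\end{equation}

\begin{lemma}\label{lemD}
We have $D(x)>0$ for every $x>0$.
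\end{lemma}

\begin{proof}
Write $r=r_*$ and $p=Kr^3$. The function $Q=rD=K/2-a/x-K^2r^3$ is positive near zero by \eqref{Kzero}. So it suffices to show that $Q'>0$ at every zero of $Q$. We have
$$
Q'=K'\Big(\frac12-2p\Big)+\frac a{x^2}-3K^2r^2r'.
$$
At a zero, $a/x=K(\frac12-p)$, and \eqref{system} gives $K'=K^2(r(1-2r)-\frac12+p)$. Also $a/x^2\ge(a/x)^2$. Substituting, we find
$$
\frac{Q'}{K^2}\ge\frac12r(1-2r)(1+3r)-p^2-p\Big[3(1-r)^2+2r(1-2r)-\frac12\Big].
$$
The bracket is positive because $r<\frac12$, so the right side decreases in $p\ge0$. By \eqref{Kbounds}, $p\le t^2(1-2r)$, where $t=r/(1-r)\in(0,1)$. Inserting this value gives
$$
\frac{Q'}{K^2}\ge\frac{r(1-2r)}{2(1+t)}\big(1-t-2t^2+3t^3+2t^5\big).
$$
The polynomial equals $t(1-t)^2+(1-2t+2t^3)+2t^5$. It is positive, since $1-2t+2t^3\ge1-\frac4{3\sqrt3}>0$ for $t\ge0$.
\end{proof}

\section{An approximate density}\label{sec4}

While $\varphi\in(0,\pi)$, the process $Y=\log\cot(\varphi/2)$ solves
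\begin{equation}\label{Ysde}
dY=\partial_yU(u,Y)\,du-dB_u,\qquad U=-g\sinh y+\tfrac12\log\cosh y.
\end{equation}
The associated potential is
$$
W=\partial_uU+\tfrac12(\partial_yU)^2+\tfrac12\partial_y^2U=\tfrac12g^2\cosh^2y-(g+\dot g)\sinh y+\tfrac18(1+\sech^2y).
$$
A function $e^{U-F}$ solves the forward equation of $Y$ exactly when
\begin{equation}\label{errdef}
\Err:=\partial_uF+\tfrac12(\partial_yF)^2-\tfrac12\partial_y^2F-W
\end{equation}
vanishes. In this section we construct $F$ for which $\Err$ is small near $y_*$ and bounded above everywhere.

\subsection{Technical preparations}

Functions of $x$ are evaluated at $x(u)$. For $u\in(0,V]$ and $y\in\mathbb R$ set
$$
r=\frac1{1+e^y},\qquad\zeta=\frac r{r_*}-1,\qquad G(\zeta)=\log(1+\zeta)-\frac\zeta{1+\zeta}\ge0.
$$
Then $\partial_y\zeta=-(1+\zeta)(1-r)$ and $|r-r_*|\le\min(|\zeta|,1)$. Define the functions of $u$
\begin{gather*}
k=gK,\qquad\nu=g^2D+k^2r_*(1-r_*),\qquad m=\frac g{2r_*}-2kr_*(1-r_*),\\
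b=\frac{gj'/j-g\cosh y_*+kr_*(1-r_*)}{(1-r_*)^2}.
\end{gather*}
Finally, let
$$
F_0=g\cosh y+k\log r,\qquad\mathcal H[f]=\partial_uf+\tfrac12(\partial_yf)^2-\tfrac12g^2\cosh^2y+\dot g\sinh y.
$$

We have $\partial_yF_0=g\sinh y-k(1-r)$ and $(1-r)\sinh y=(e^y-1)/2$. Hence
$$
\mathcal H[F_0]=\Big(\dot g-\frac{kg}2\Big)e^y+\dot k\log r+\frac{k^2}2(1-r)^2+\frac{kg-g^2}2.
$$
The definition of $D$ and \eqref{system} give $kg/2-\dot g=r_*(g^2D+k^2r_*^2)$ and $\dot k=k^2r_*(1-2r_*)-g^2D$. It follows that $\mathcal H[F_0](u,y)=\mathcal H[F_0](u,y_*)-R$, where
\begin{equation}\label{Rdef}
R=g^2D\,G(\zeta)+k^2r_*\Big[\Big(1-r_*-\frac r2\Big)\frac{\zeta^2}{1+\zeta}-(1-2r_*)G(\zeta)\Big].
\end{equation}
The bracket is nonnegative. For $\zeta\ge0$, use $G\le\frac{\zeta^2}{2(1+\zeta)}$ and $r<1$. For $\zeta\le0$, use $G\le\frac{\zeta^2}{1+\zeta}$ and $r\le r_*$. Therefore
\begin{equation}\label{Rbounds}
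g^2D\,G(\zeta)\le R\le\frac{C\nu\zeta^2}{1+\zeta},\qquad R=\tfrac12\nu\zeta^2+O(\nu|\zeta|^3)\quad\text{for }|\zeta|\le\tfrac12.
\end{equation}

Next, $\partial_yF_0\,\partial_yr=kr(1-r)^2-g(\frac12-r)$. At $r=r_*$ this equals $\dot r_*$, by \eqref{system}. Hence
\begin{equation}\label{transport}
(\partial_u+\partial_yF_0\,\partial_y)\zeta=\tilde m\,\zeta,\qquad\tilde m=\frac g{2r_*}-kr(2-r-r_*)=m+O(k|\zeta|).
\end{equation}

\begin{lemma}\label{lemcoef}
The function $b$ is positive and satisfies
\begin{equation}\label{riccati}
\dot b=\nu-2mb-(1-r_*)^2b^2.
\end{equation}
Uniformly in $\lambda$ and $u\in(0,V]$,
\begin{gather}
m\ge\tfrac38\max(g,1/u),\qquad k\le11m,\label{mbound}\\
k^2+b^2\le C\nu,\qquad\nu\le Cg^2D,\qquad\nu+mb\le Cu^{-2}.\label{nubound}
\end{gather}
For fixed $\lambda$, we have $uk\to\frac2{1-a}$ and $ub\to1$ as $u\to0$.
\end{lemma}

\begin{proof}
Let $f=F_0+\frac12b\zeta^2$. The definitions of $k$ and $b$ say that $\partial_yf=\dot y_*$ and $\partial_y^2f=\frac d{du}\log j$ at $y=y_*$. By \eqref{speed} and \eqref{jacobi},
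$$
\partial_y^2\mathcal H[f](u,y_*)=\frac1j\frac{d^2j}{du^2}-g^2\cosh2y_*+\dot g\sinh y_*=0.
$$
On the other hand, \eqref{Rbounds} and \eqref{transport} give, as $\zeta\to0$,
$$
\mathcal H[f](u,y)-\mathcal H[f](u,y_*)=\tfrac12\big(-\nu+\dot b+2mb+(1-r_*)^2b^2\big)\zeta^2+o(\zeta^2).
$$
This proves \eqref{riccati}.

By \eqref{Kbounds},
$$
m\ge g\,\frac{1-5r_*+8r_*^2}{2r_*(1-r_*)}\ge\frac38\,g\cosh y_*.
$$
The last inequality is $5-34r_*+58r_*^2\ge0$, which holds because the discriminant is negative. Now \eqref{mbound} follows from $\cosh y_*\ge\max(1,1/x)$, $g/x\ge1/u$ and $k\le4g\sinh y_*$.

The ratios $k/g$, $m/g$, $b/g$ and $\nu/g^2$ are continuous functions of $x$ alone, and $g/x=\frac1{(1-a)u}$. By Lemma \ref{lemD}, it is enough to check \eqref{nubound} as $x\to0$ and as $x\to\infty$.

As $x\to0$, \eqref{odezero} and \eqref{Kzero} give
$$
k/g\sim2/x,\qquad m/g\sim1/x,\qquad b/g\sim(1-a)/x,\qquad\nu/g^2\sim D\sim2(1-a)x^{-2}.
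$$
This settles that end and gives the two limits. It also shows that $b$ starts positive. Since $\nu>0$, it stays positive by \eqref{riccati}.

As $x\to\infty$ we have $m/g\to1$. By \eqref{Kinfty}, $K^2\le CD$, and both $D$ and $\nu/g^2$ are comparable to $x^{-2}$ if $a>0$ and to $e^{-x}$ if $a=0$. For large $x$, \eqref{riccati} gives $(b/g)'\le\nu/g^2-\frac32\,b/g$. Hence $b/g=O(\nu/g^2)$, and \eqref{nubound} follows.
\end{proof}

\subsection{Construction and error estimates}

By \eqref{Rbounds} and \eqref{nubound}, $R\ge\frac13\nu\zeta^2$ when $|\zeta|$ is below a small constant, and $R\ge c\nu$ otherwise. We can therefore fix $\delta_0\in(0,\frac12]$ such that $\delta=\delta_0(u/V)^{1/5}$ satisfies
\begin{equation}\label{deltachoice}
R\ge\tfrac13\nu\delta^2\quad\text{whenever }|\zeta|\ge\delta.
\end{equation}
Put $\xi=\zeta^2/\delta^2$ and $\chi(\xi)=\frac13(1-(1-\xi)_+^3)$. The function $\chi$ is $C^2$ and concave, with $\chi(0)=0$ and $0\le\chi'\le1$. Define
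$$
F=F_0+F_1+T+d(u),\qquad F_1=-\log r-\tfrac32y,\qquad T=\tfrac12b\delta^2\chi(\xi),\qquad\Phi=U-F.
$$
With $z=e^y$, our approximate density is
\begin{equation}\label{density}
e^{\Phi(u,y)}=2^{-1/2}e^{-d(u)}\,z\sqrt{1+z^2}\,(1+z)^{k-1}e^{-gz-T}.
\end{equation}
Let $\omega(y)=r^2-\frac18\sech^2y$, which is a smooth function of $r\in[0,1]$. We choose $d(u)$ so that
\begin{equation}\label{normalization}
e^{\Phi(u,y_*)}=\sqrt{\frac{(3-a)L^{1-a}}{\pi\tau}}\;\frac{x^ah}{P_\eta}\sqrt{\frac{\cosh y_*}{j}}\;\exp\Big(\int_0^u\big(\omega(y_*)-\tfrac12g^2h^2\big)\,d\tilde u\Big).
\end{equation}

\begin{lemma}\label{lemerror}
There are $C,\varepsilon_0>0$ such that the following hold for all large $\lambda$ and all $u\in(0,V]$, $y\in\mathbb R$.
\begin{enumerate}
\item $\Err\le Cu^{-4/5}$.
\item If $\varepsilon\le\varepsilon_0$ and $|\zeta|\le\varepsilon u^{9/25}$, then $|\zeta|<\delta$ and $|\Err|\le C\varepsilon u^{-24/25}$.
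\item If $u\ge V/2$, then $|\Err|\le C|\zeta|(1+e^y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $y=y_*$ we have $\partial_yF=\dot y_*+\partial_yF_1$ and $\partial_y^2F=\frac d{du}\log j+\partial_y^2F_1$. For all $y$,
$$
\partial_yF_1=-(\tfrac12+r),\qquad\tfrac12(\partial_yF_1)^2-\tfrac12\partial_y^2F_1-\tfrac18(1+\sech^2y)=\omega(y).
$$
Substituting in \eqref{errdef} and using $\dot y_*+g\cosh y_*=gh$, we get
$$
\frac d{du}\Phi(u,y_*)=-\Err(u,y_*)+g\sinh y_*+\frac12\frac d{du}\log\frac{\cosh y_*}j+\omega(y_*)-\frac12g^2h^2.
$$
Comparison with \eqref{normalization} and \eqref{heq} shows that $\Err(u,y_*)=0$.

For general $y$, the identity
$$
\partial_yF_0\,\partial_yF_1-\tfrac12\partial_y^2F_0+g\sinh y=-\tfrac12g+\tfrac12k(1-r)(1+3r)
$$
gives
\begin{equation}\label{errsplit}
\Err=\dot d-\tfrac12g+\mathcal H[F_0+T]+\big[\tfrac12k(1-r)(1+3r)+\omega\big]-\big[(\tfrac12+r)\partial_yT+\tfrac12\partial_y^2T\big].
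\end{equation}
We subtract from each term its value at $y_*$. The first bracket contributes $O((1+k)\min(|\zeta|,1))$. Since $\partial_\zeta T=b\zeta\chi'$ and $\partial_\zeta^2T=b(\chi'+2\xi\chi'')$, the second contributes $O(b\min(|\zeta|,1)+b\min(\xi,1))$.

By \eqref{transport} and \eqref{riccati},
$$
\mathcal H[F_0+T]-\mathcal H[F_0]=\tfrac12\nu\delta^2\chi-Z+O\big((kb+b^2)|\zeta|^3\mathbf 1_{\xi<1}\big),
$$
where
$$
Z=b\delta^2\Big(m-\frac1{5u}\Big)(\chi-\xi\chi')+\frac12(1-r_*)^2b^2\delta^2(\chi-\xi\chi'^2).
$$
The properties of $\chi$ and Lemma \ref{lemcoef} give $0\le Z\le Cu^{-2}\delta^2\min(\xi^2,1)$. Altogether, using \eqref{nubound},
\begin{equation}\label{errmaster}
\Err=-R+\tfrac12\nu\delta^2\chi-Z+O\Big(\nu|\zeta|^3\mathbf 1_{\xi<1}+(1+\sqrt\nu)\min(|\zeta|,1)+\sqrt\nu\min(\xi,1)\Big).
\end{equation}

If $\xi\ge1$, then $\chi=\frac13$, and \eqref{deltachoice} yields
$$
\Err\le-\tfrac16\nu\delta^2+C(1+\sqrt\nu)\le C\delta^{-2}.
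$$
If $\xi<1$, then $\frac23\xi^2\le\xi-\chi\le\xi^2$. By \eqref{Rbounds} and Young's inequality,
$$
\Err\le-\frac{\nu\zeta^4}{3\delta^2}+C\Big(\nu|\zeta|^3+(1+\sqrt\nu)|\zeta|+\frac{\sqrt\nu\,\zeta^2}{\delta^2}\Big)\le C\big(\nu\delta^6+\nu^{1/3}\delta^{2/3}+\delta^{-2}\big).
$$
Since $\nu\le Cu^{-2}$, this proves (1).

For $\xi<1$, \eqref{errmaster} also gives
$$
|\Err|\le C\big(u^{-12/5}\zeta^4+u^{-2}|\zeta|^3+u^{-1}|\zeta|+u^{-7/5}\zeta^2\big),
$$
which proves (2).

For $u\ge V/2$ and large $\lambda$ we have $r_*\ge\frac13$, so $|\zeta|\le2$. The quantities $\nu$ and $1/\delta$ are bounded there, and $(1+\zeta)^{-1}\le1+e^y$. So (3) follows from \eqref{errmaster} and \eqref{Rbounds}.
\end{proof}

\section{Proof of the large gap asymptotics}\label{sec5}

We first evaluate $e^\Phi$ at the two ends of $[0,V]$. We then study the diffusion with drift $-\partial_yF$ run backward in time, and finally compare it with \eqref{Ysde}.

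\subsection{The two endpoints}

In the variable $y$, the weight in Lemma \ref{lemgap} is $w=\frac2\pi\arctan e^y$. Set
$$
N_\lambda=\int_{\mathbb R}w\,e^{\Phi(V,y)}\,dy.
$$

\begin{lemma}\label{lemends}
\begin{enumerate}
\item For fixed $\lambda$, $\int_{|\zeta|\le\delta}e^{\Phi(u,y)}dy\to1$ as $u\to0$.
\item As $\lambda\to\infty$,
$$
N_\lambda\sim\kappa_{\eta,\tau}\,L^{-\frac34(2-a)}\exp\Big(-\frac{L^2}{(1+a)\tau}+\frac{2L}\tau-\frac L2+\frac{I_\eta}\tau L^{1-a}\Big).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $|\zeta|\le\delta$, \eqref{density} gives
$$
\Phi(u,y)-\Phi(u,y_*)=-kG(\zeta)-T+\Big(\frac g{r_*}-k\Big)\frac\zeta{1+\zeta}+O(|\zeta|).
$$
By \eqref{Kbounds}, $g/r_*-k=gh/(1-r_*)$, which tends to zero with $u$. Also $|dy/d\zeta|\to1$ uniformly on $|\zeta|\le\delta$, and $\delta/\sqrt u\to\infty$.

Substitute $\zeta=\sqrt u\,v$. By Lemma \ref{lemcoef}, the exponent converges to $-\frac{3-a}{2(1-a)}v^2$, and for small $u$ it is at most $C-cv^2$. So the integral is asymptotic to
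$$
e^{\Phi(u,y_*)}\sqrt{\frac{2\pi(1-a)u}{3-a}}.
$$
In \eqref{normalization} we have $x^ahP_\eta^{-1}\sqrt{\cosh y_*/j}\sim x^{-(1-a)/2}$ and $x^{1-a}=2(1-a)L^{1-a}u/\tau$. Hence the displayed quantity tends to $1$.

(2) At $u=V$ we have $x=L$ and $g=2L/\tau$. By \eqref{odeinfty} and \eqref{Kinfty},
$$
e^{y_*}\to1,\qquad ge^{y_*}=\frac{2L+2a}\tau+o(1),\qquad k\to\frac{4a}\tau.
$$
Lemma \ref{lemcoef} gives $0\le T\le b\le C/m\to0$. By \eqref{density},
\begin{equation}\label{Nint}
\begin{aligned}
N_\lambda&\sim e^{\Phi(V,y_*)+ge^{y_*}}\,2^{\frac12-\frac{4a}\tau}\int_0^\infty\frac2\pi\arctan z\,\sqrt{1+z^2}\,(1+z)^{k-1}e^{-gz}\,dz\\
&\sim e^{\Phi(V,y_*)+(2L+2a)/\tau}\,2^{\frac12-\frac{4a}\tau}\,\frac{\tau^2}{2\pi L^2}.
\end{aligned}
\end{equation}
It remains to evaluate \eqref{normalization}. We have $h(L)\to1$ and $j(L)\sim J_\eta L^{-a/2}e^L$. By bounded convergence, $\int_0^V\omega(y_*)du\to V\omega(0)=V/8$. By \eqref{speed} and \eqref{hinfty},
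$$
\frac12\int_0^Vg^2h^2\,du=\frac{L^{1-a}}\tau\int_0^Lx^ah^2\,dx=\frac{L^2}{(1+a)\tau}-\frac{I_\eta}\tau L^{1-a}+\frac{a(2-a)}{(1-a)\tau}+o(1).
$$
Insert these in \eqref{Nint}. The constant is $\kappa_{\eta,\tau}$, because $3-a=2(1+\eta)$, $V/8=\tau/(32\eta)$ and $2a-\frac{a(2-a)}{1-a}=-\frac{a^2}{2\eta}$.
\end{proof}

\subsection{The backward diffusion}

Define a law $\mathbb Q$ on paths $(Y_u)_{0<u\le V}$ as follows. Sample $Y_V$ from the density $we^{\Phi(V,\cdot)}/N_\lambda$. Then, in the reversed time $v=V-u$, solve
$$
dY=-\partial_yF(V-v,Y)\,dv+d\widetilde B_v,
$$
with $\widetilde B$ an independent Brownian motion. There is no explosion, since $\partial_yF-g\sinh y$ is bounded on $[u_0,V]\times\mathbb R$ for each $u_0>0$. We write $\zeta_u=\zeta(u,Y_u)$.

\begin{lemma}\label{lembackward}
As $\lambda\to\infty$, we have $\mathbb Q(|\zeta_u|\le\delta(u)\text{ for all }u\le V/2)\to1$. Moreover, the three variables
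$$
e^{Y_V},\qquad\int_0^V\tanh^2Y_u\,du,\qquad\int_0^V|\Err(u,Y_u)|\,du
$$
tend to zero in $\mathbb Q$-probability.
\end{lemma}

\begin{proof}
The density of $e^{Y_V}$ is, up to the factor $e^{-T}=1+o(1)$, proportional to the integrand in \eqref{Nint}. Hence $\mathbb E_{\mathbb Q}e^{2Y_V}\to0$.

The derivatives $\partial_y\zeta$ and $\partial_y^2\zeta$ are $O(1+\zeta)$. So while $|\zeta|\le2$, It\^o's formula and \eqref{transport} give
\begin{equation}\label{zetasde}
d\zeta=\big(-M\zeta+O(1)\big)dv+O(1)\,d\widetilde B_v,\qquad M=\tilde m+b\chi'(\xi)(\partial_y\zeta)^2\ge\tilde m.
\end{equation}

\emph{The range $u\in[V/2,V]$.} For large $\lambda$ we always have $|\zeta|\le2$ and $\tilde m\ge g-k\ge c\lambda$ in this range. By \eqref{zetasde},
\begin{equation}\label{secondmoment}
\mathbb E_{\mathbb Q}\zeta_u^2\le4e^{-c\lambda(V-u)}+C/\lambda.
\end{equation}
The drift of $e^{2Y}$ is $e^{2Y}(-2g\sinh Y+O(1))\le g(C-e^{2Y})$, so $\mathbb E_{\mathbb Q}e^{2Y_u}\le C$. Lemma \ref{lemerror}(3) and the Cauchy--Schwarz inequality give
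$$
\mathbb E_{\mathbb Q}\int_{V/2}^V(|\Err|+|\zeta_u|)\,du\to0.
$$

\emph{The range $u\in(0,V/2]$.} Fix a small $\varepsilon\le\varepsilon_0$. Put $\hat\zeta_u=u^{-9/25}\zeta_u$, and stop this process when $|\hat\zeta|\ge\varepsilon$. Before the stopping time, \eqref{transport} and \eqref{mbound} give
$$
M-\frac9{25u}\ge(1-C\varepsilon)m-\frac{24}{25}m\ge\frac m{50}.
$$
Hence the drift of $\hat\zeta^4$ in the time $v$ is at most
$$
-cm\hat\zeta^4+Cu^{-18/25}\hat\zeta^2\le Cu^{-36/25}/m.
$$
By optional stopping and \eqref{mbound},
$$
\varepsilon^4\,\mathbb Q\Big(\sup_{u\le V/2}|\hat\zeta_u|>\varepsilon\Big)\le\mathbb E_{\mathbb Q}\hat\zeta_{V/2}^4+C\int_0^{V/2}u^{-36/25}\min(u,1/g)\,du.
$$
The first term tends to zero by \eqref{secondmoment}. The second tends to zero by dominated convergence, since $g(u)\to\infty$ for each $u>0$.

On the event $\sup_{u\le V/2}|\hat\zeta_u|\le\varepsilon$, Lemma \ref{lemerror}(2) gives $|\zeta_u|<\delta(u)$ for all $u\le V/2$, and $\int_0^{V/2}(|\Err|+|\zeta_u|)du\le C\varepsilon$. As $\varepsilon$ is arbitrary, $\int_0^V(|\Err|+|\zeta_u|)du\to0$ in probability.

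Finally, $|\tanh y|\le2|1-2r|\le2(1-2r_*)+2|\zeta|$, and $r_*\to\frac12$ for each fixed $u>0$. This proves the claim about $\tanh^2Y_u$.
\end{proof}

\subsection{The change of measure}

We use the Cameron--Martin--Girsanov formula for diffusions that may explode \cite[Chapter 3]{McK}. Let $f(u,y)$ be continuous and locally Lipschitz in $y$, with $u$ in a compact interval. The law of $dY=f\,du+dB$, restricted to paths that do not explode, has density $\exp(\int f\,dY-\frac12\int f^2du)$ with respect to Wiener measure with the same starting point. This follows from the usual formula by stopping on exit from bounded intervals.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $u_0\in(0,V/2)$. Let $\mathbb W$ be the Wiener measure on $C[u_0,V]$ with Lebesgue measure as initial distribution. It is invariant under time reversal.

Start \eqref{Ysde} at time $u_0$ from the measure $e^{\Phi(u_0,y)}dy$, and keep only the paths that do not explode. By Girsanov's and It\^o's formulas, this measure has $\mathbb W$-density
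$$
\exp\Big(U(V,Y_V)-F(u_0,Y_{u_0})-\int_{u_0}^VW\,du\Big).
$$
Start the backward diffusion at time $V$ from $e^{\Phi(V,y)}dy$. The same formulas in reversed time, together with \eqref{errdef}, give the $\mathbb W$-density
$$
\exp\Big(U(V,Y_V)-F(u_0,Y_{u_0})-\int_{u_0}^V(W+\Err)\,du\Big).
$$
The ratio of the first density to the second is $\exp\int_{u_0}^V\Err\,du$.

A solution of \eqref{phisde} started in $(0,\pi)$ stays positive, by comparison with the driftless equation. So if $Y$ explodes by time $V$, then $\varphi_V\ge\pi$ and $w(\varphi_V)=0$. Write $\Xi_{u_0}=\Xi(\varphi_V,\int_{u_0}^V\cos^2\varphi_u\,du)$, where $\varphi=2\arctan e^{-Y}$ and $\cos\varphi=\tanh Y$. We obtain the exact identity
\begin{equation}\label{identity}
\begin{aligned}
&\int_{|\zeta(u_0,y)|\le\delta(u_0)}e^{\Phi(u_0,y)}\,\mathbb E\big[w(\varphi_V)\,\Xi_{u_0}\mid Y_{u_0}=y\big]\,dy\\
&\qquad=N_\lambda\,\mathbb E_{\mathbb Q}\Big[\Xi_{u_0}\,\mathbf 1_{|\zeta_{u_0}|\le\delta(u_0)}\exp\int_{u_0}^V\Err(u,Y_u)\,du\Big].
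\end{aligned}
\end{equation}

Let $u_0\to0$ with $\lambda$ fixed. On the left, the initial measure has mass tending to one by Lemma \ref{lemends}(1). On its support $r\le\frac32r_*\to0$, so $\varphi_{u_0}\to0$ uniformly. Equation \eqref{phisde} has Lipschitz coefficients, and $w\,\Xi$ is bounded and continuous on $[0,\infty)\times[0,V]$. By Lemma \ref{lemgap}, the left side of \eqref{identity} converges to $\mathbb P(\eSch[\mu,\mu+\lambda]=0)$.

Now consider the variable under $\mathbb E_{\mathbb Q}$. By Lemma \ref{lemerror}(1), it is bounded by a constant independent of $u_0$, $\lambda$ and $\mu$. Outside an event that does not depend on $u_0$ or $\mu$ and has $\mathbb Q$-probability tending to zero, Lemma \ref{lembackward} shows that it equals
$$
\Xi(\pi,0)+o(1)=\Theta_{2V}(\mu+L)+o(1)\qquad(\lambda\to\infty),
$$
uniformly in $u_0$ and $\mu$. Therefore, uniformly in $\mu$,
$$
\mathbb P(\eSch[\mu,\mu+\lambda]=0)=N_\lambda\big(\Theta_{2V}(\mu+L)+o(1)\big).
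$$
Since $\Theta_{2V}$ is bounded away from zero, Lemma \ref{lemends}(2) and \eqref{scales} give \eqref{mainformula}. Averaging over $\mu$ in an interval of length $2\pi$ gives the statement for $\eSch^*$.
\end{proof}

\end{document}
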